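# Exact design-based inference for latent strata in instrumental variable analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrumental variable (IV) with several levels can identify treatment effects in latent strata other than compliers. A nested IV design, for example, identifies the effect among switchers, who comply under a strong encouragement but not under a weak one. The hypothesis that treatment does not affect switchers imputes no missing outcome, and inference for this stratum has relied on large-sample approximations. We show that Fisher's randomization test applies nonetheless, and we determine exactly when it applies in any discrete IV model. If some positively weighted average effect in a stratum is identified, then an experiment with independent assignments contains a *two-arm randomized experiment whose compliers are a random sample of that stratum*. This yields exact tests, finite-sample sensitivity analyses, and bounds on the distribution of individual effects, with no restriction on effects in other strata. If no such average is identified, there is a population in which treatment benefits the stratum and no test, under any design, has power above its level. For binary outcomes, in models that allow always-takers and never-takers, the resulting sign test asymptotically needs at most twice the minimax sample size over all designs and tests. It attains the minimax sample size when the treatment is binary. For switchers it is exactly maximin at every sample size, over an explicit range of effect sizes. We also characterize the nested IV designs under which the test is exact. Pair-of-pairs matching is not among them.

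## 1 Introduction

### 1.1 Design-based inference for compliers

Randomization inference draws conclusions from the assignment mechanism alone. Imbens and Rosenbaum (2005) brought it to IV analysis, where it gives tests that hold their level in every finite sample, however weak the instrument. Their test can be read as a test about the compliers of Angrist et al. (1996), and it works for a special reason. Always-takers and never-takers do not respond to the instrument. A hypothesis that fixes the effect among compliers therefore fixes everyone's response, and is sharp in Fisher's sense.

### 1.2 Latent strata beyond compliers

Richer instruments reveal finer strata. Heckman and Pinto (2018) and Goff (2024) characterize which stratum effects are identified under a given set of compliance restrictions. In the nested IV model of Wang et al. (2024), a weak encouragement and a strong one separate always-compliers from switchers. Chen, Li, Harhay and Zhang (2025) develop design-based inference for these strata in a pair-of-pairs design, under randomization and under a partly biased randomization scheme. Their tests are justified by a central limit theorem.

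The exact argument appears to be lost for switchers. Always-compliers also respond to the instrument, their effects are left free by the hypothesis, and they cannot be told apart from switchers.

Two general methods are available for hypotheses that are not sharp. The first restricts attention to assignments under which the test statistic can be imputed (Athey et al., 2018; Basse et al., 2019; Zhang and Zhao, 2023; Zhong, 2024). This does not help here, because the hypothesis imputes nothing (Remark 1). The second maximizes a p-value over the stratum memberships compatible with the data (Nolen and Hudgens, 2011; Chang and Yu, 2026), and is conservative by construction. We are not aware of a result that says which latent strata admit an exact test.

### 1.3 An exact theory for latent strata

This paper gives such a result. The idea is easiest to see with switchers. Suppose participants are assigned independently and uniformly to the weak IV pair $(0_a,1_a)$ and the strong IV pair $(0_b,1_b)$. Give the sign $+$ to levels $1_b$ and $0_a$, and the sign $-$ to levels $0_b$ and $1_a$.

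An always-complier is treated at one $+$ level and at one $-$ level. Their outcome varies with the assignment, but it is independent of the sign. The same holds for every other non-switcher. If treatment has no effect on switchers, the signs are therefore fair coins given all observed outcomes, and Fisher's test applied to the signs is exact.

We make three contributions. First, we show that every identified stratum, in any discrete IV model, has a two-arm experiment of this kind (Theorem 1). Second, we prove a converse: a stratum in which benefit can always be detected can be tested exactly, and these are precisely the identified strata (Theorem 2). Third, we show that the reduction loses little or nothing in the minimax sense, even against adaptive designs (Theorems 3 and 4, Proposition 3).

Some ingredients are known. The linear-algebraic criterion for identification is essentially that of Heckman and Pinto (2018) and Goff (2024). The coupling in Theorem 1 is related to stochastic monotonicity (DiNardo and Lee, 2011; Small et al., 2017). The design results use duality in the manner of Elfving (1952) and comparison of experiments in the manner of Blackwell (1953).

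Section 2 introduces notation. Section 3 develops exact inference, and Section 4 studies optimal design. Section 5 returns to nested IVs, and Section 6 concludes. All proofs are in Supplemental Material A.

## 2 Notation and causal hypotheses

### 2.1 Potential outcomes; principal strata; designs

The IV takes values in a finite set $\mathcal Z$. The treatment takes values in a finite set $\mathcal D$ containing the two treatments of interest, $0$ and $1$.

**Definition 1 (Types and potential outcomes).** Participant $i=1,\dots,n$ has a *type* $t_i:\mathcal Z\to\mathcal D$ and real potential outcomes $r_i(d)$, $d\in\mathcal D$. Under assignment $Z_i$ we observe $D_i=t_i(Z_i)$ and $R_i=r_i(D_i)$. The individual effect is $\tau_i=r_i(1)-r_i(0)$.

This notation embodies no interference and the exclusion restriction. Assumptions about compliance, such as monotonicity or nesting, are expressed by a set $\mathcal T$ of permitted types. A *stratum* is a nonempty subset $\mathcal G\subset\mathcal T$.

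A *table* lists the types and potential outcomes of the $n$ participants. Validity always refers to a fixed table. To discuss identification and power we also use *populations*, which are laws of $(t,r)$ from which participants are sampled independently. Two populations are *observationally equivalent* if they give the same law of $(D,R)$ at every IV level.

A *design* chooses each $Z_i$ using external randomness and, possibly, the data of earlier participants. Blocked, matched and adaptive designs are all included.

### 2.2 The null hypothesis for a stratum

We consider
$$
H_{\mathcal G}(\lambda):\quad \tau_i=\lambda\ \text{ for every } i \text{ with } t_i\in\mathcal G .
$$
Nothing is assumed about participants outside $\mathcal G$. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ at every table satisfying the hypothesis. It is *exact* if this probability always equals $\alpha$. As usual, tests may randomize at the critical value.

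Treatment *benefits* $\mathcal G$ in a table if $\tau_i\ge0$ for all members of $\mathcal G$ and $\tau_i>0$ for at least one. In a population, we require the first inequality almost surely and the second with positive probability.

### 2.3 Isolating contrasts

Let $e_d(t)\in\{0,1\}^{\mathcal Z}$ indicate the IV levels at which type $t$ takes treatment $d$.

**Definition 2 (Isolating contrast).** A pair $c=(c_0,c_1)$ of vectors in $\mathbb R^{\mathcal Z}$ is a *balanced contrast* with weights $w$ if
$$
\langle c_1,e_1(t)\rangle=w_t=-\langle c_0,e_0(t)\rangle\quad\text{for all }t\in\mathcal T,\qquad w_t=0\ \text{ for } t\notin\mathcal G. \tag{1}
$$
It is *isolating* if $w_t>0$ for all $t\in\mathcal G$. It has *unit weights* if $w_t=1$ for all $t\in\mathcal G$. We set $c_d=0$ for $d\notin\{0,1\}$.

Existence of an isolating contrast can be checked by linear programming.

**Example 1 (Nested IV).** Table 1 lists the seven types permitted in the nested IV model. The contrast $c_0=c_1=(1,-1,-1,1)$ isolates the switchers and has unit weights.

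*Table 1: Treatment received in the nested IV model.*

| Type | $1_b$ | $0_b$ | $1_a$ | $0_a$ | $w_t$ |
|---|---|---|---|---|---|
| Switcher from never-taker (SW-N) | 1 | 0 | 0 | 0 | 1 |
| Switcher from always-taker (SW-A) | 1 | 0 | 1 | 1 | 1 |
| Always-complier (ACO) | 1 | 0 | 1 | 0 | 0 |
| Always-taker under $a$, never-taker under $b$ (AT-NT) | 0 | 0 | 1 | 1 | 0 |
| Never-taker under $a$, always-taker under $b$ (NT-AT) | 1 | 1 | 0 | 0 | 0 |
| Always-taker under both (AAT) | 1 | 1 | 1 | 1 | 0 |
| Never-taker under both (ANT) | 0 | 0 | 0 | 0 | 0 |

**Remark 1 (The switcher hypothesis imputes nothing).** Whenever a switcher type is treated at level $z$ and untreated at level $z'$, the same is true of ACO, AT-NT or NT-AT. Hence the hypothesis determines no missing outcome that the model did not already determine.

**Example 2 (Three treatments).** Let $\mathcal Z=\{1,2,3\}$ and $\mathcal D=\{0,1,2\}$. Permit the three constant types together with $(0,1,2)$, $(2,1,1)$ and $(0,2,0)$. The stratum $\{(0,1,2)\}$ is isolated by $c_1=(0,1,-1)$ and $c_0=(-1,0,1)$. Here the contrast depends on the treatment received.

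## 3 Design-based inference for a latent stratum

### 3.1 An embedded two-arm experiment

Fix an isolating contrast $c$. We begin with independent assignments and allow for hidden bias.

**Assumption 1 (Independent assignment with bias at most $\Gamma$).** The $Z_i$ are independent, with $\Pr(Z_i=z)=p_i(z)h_i(z)$. The probability vector $p_i$ is known and is positive wherever $c_0$ or $c_1$ is nonzero. The unknown $h_i$ is positive and satisfies $h_i(z)\le\Gamma h_i(z')$ for all $z,z'$.

A randomized experiment has $\Gamma=1$. Choose $M$ with $|c_d(z)|\le Mp_i(z)$ for all $i,z,d$. Independently for each participant, set
$$
S_i=\begin{cases}\operatorname{sign}c_{D_i}(Z_i)&\text{with probability } |c_{D_i}(Z_i)|/\{Mp_i(Z_i)\},\\ 0&\text{otherwise.}\end{cases}\tag{2}
$$
Participant $i$ is *retained* if $S_i\ne0$. In Example 1 with equal allocation, $M=4$, everyone is retained, and $S_i$ is the sign described in Section 1.3.

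**Theorem 1 (Embedded two-arm experiment).** *Fix any table and suppose Assumption 1 holds. There are latent labels $L_i\in\{\varnothing,0,1,*\}$ such that the pairs $(L_i,S_i)$ are independent across participants and the following hold.*

*(a) $S_i=0$ if and only if $L_i=\varnothing$.*

*(b) If $L_i\in\{0,1\}$, then $D_i=L_i$. If $L_i=*$, then $D_i=\mathbb 1\{S_i=+1\}$.*

*(c) Given all labels, each retained sign is positive with probability between $1/(1+\Gamma)$ and $\Gamma/(1+\Gamma)$.*

*(d) Only members of $\mathcal G$ can have $L_i=*$. When $\Gamma=1$, $\Pr(L_i=*)=2w_{t_i}/M$.*

Given the labels, the retained participants thus form an ordinary encouragement experiment with binary instrument $S$. Its never-takers, always-takers and compliers are those labeled $0$, $1$ and $*$. Its compliers are a random sample of $\mathcal G$. With unit weights and $\Gamma=1$, the sampling rate is $\theta=2/M$. The analyst never needs to know the labels.

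**Corollary 1 (Exact test and sensitivity analysis).** *Let $y_i=R_i-\lambda\mathbb 1\{D_i=1\}$, and suppose $H_{\mathcal G}(\lambda)$ holds.*

*(a) If $\Gamma=1$, the retained signs are independent fair coins given the retained set and its adjusted outcomes $y_i$. The randomization test that redraws these signs is exact for every statistic computed from the signs, the retained $y_i$, and baseline covariates.*

*(b) For general $\Gamma$, let the scores $q_i$ be functions of the retained set, its adjusted outcomes, and covariates. Given these, $\sum_iS_iq_i$ is stochastically at most $\sum_{i:S_i\ne0}\xi_i|q_i|$, where the $\xi_i$ are independent signs that are positive with probability $\Gamma/(1+\Gamma)$.*

Part (b) is the bound of Rosenbaum (2002), with the same $\Gamma$. Inverting either test gives a finite-sample confidence set for a common effect in $\mathcal G$. No condition is placed on the outcomes, the size of the stratum, or the effects in other strata.

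Completely randomized designs can be handled at small cost by a standard subsampling device.

**Proposition 1 (Complete randomization).** *Suppose exactly $np(z)$ participants are randomized to level $z$. Fix $k\le n$ and draw counts $(k_z)$ from the multinomial law with size $k$ and probabilities $p$. If $k_z\le np(z)$ for all $z$, select $k_z$ participants at random from each level and apply the test of Corollary 1(a) with $p_i=p$. Otherwise do not reject.*

*This test has level $\alpha$. Its power is at least the power of independent assignment on $k$ randomly chosen participants, minus $\sum_{z:p(z)>0}\exp\{-2(n-k)^2p(z)^2/k\}$.*

It therefore suffices to leave out slightly more than order $\sqrt n$ participants.

### 3.2 When does an exact test exist?

An average effect is *identified* if it agrees on any two observationally equivalent populations that have bounded outcomes and give $\mathcal G$ positive probability.

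**Theorem 2 (Exact testability and identification).** *Fix $\alpha\in(0,1)$. For any $\mathcal T$ and $\mathcal G$, the following are equivalent.*

*(a) $\mathcal G$ has an isolating contrast, so that Theorem 1 applies.*

*(b) For some positive weights $w_t$, the effect $E(w_t\tau\mid t\in\mathcal G)/E(w_t\mid t\in\mathcal G)$ is identified.*

*(c) No population in which treatment benefits $\mathcal G$ is observationally equivalent to a population satisfying $H_{\mathcal G}(0)$.*

*(d) For some $n$ and some design, an exact test of $H_{\mathcal G}(0)$ has power above $\alpha$ at every table in which treatment benefits $\mathcal G$.*

*(e) Some sequence of designs and level-$\alpha$ tests of $H_{\mathcal G}(0)$ has power tending to one under every population in which treatment benefits $\mathcal G$.*

*A contrast with unit weights exists if and only if $E(\tau\mid t\in\mathcal G)$ is identified. If every balanced contrast has $w=0$, then every exact test of $H_{\mathcal G}(0)$, in every design, rejects with probability $\alpha$ at every table.*

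Condition (c) is a minimal requirement for detecting benefit by any method. The theorem says that it already guarantees a finite-sample Fisher test. There is no intermediate class of strata in which benefit is always detectable, but only by asymptotic or conservative methods.

**Remark 2 (A single type).** If $\mathcal G$ is a single type, either Theorem 1 applies or no exact test has any power. In Table 1, the row SW-A is the sum of the rows SW-N and AT-NT. Consequently, neither kind of switcher can be tested exactly on its own, although their union can. Conservative tests may still detect some alternatives in such cases through partial identification.

### 3.3 Inference for heterogeneous individual effects

Given the labels, the effect of $S_i$ on $y_i$ is $\tau_i-\lambda$ when $L_i=*$ and is zero otherwise. Methods for bounded hypotheses and effect quantiles in two-arm experiments (Caughey et al., 2023) can therefore be applied to the latent stratum. We give one explicit result. Define
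$$
N(\lambda)=\#\{i:t_i\in\mathcal G,\ \tau_i>\lambda\},\qquad
K(\lambda)=\max_{y}\sum_{i=1}^nS_i\,\mathbb 1\{R_i-\lambda D_i>y\}.
$$

**Proposition 2 (How many members benefit).** *Suppose Assumption 1 holds with $\Gamma=1$ and $c$ has unit weights. Let $m$ be the number retained, and put*
$$
\widehat N(\lambda)=\frac2\theta\Big\{K(\lambda)-\sqrt{2m\log(8/\alpha)}-\sqrt{\tfrac n2\log(2/\alpha)}\Big\}.
$$
*For every table, $\Pr\{N(\lambda)\ge\widehat N(\lambda)\text{ for all }\lambda\}\ge1-\alpha$. Moreover, uniformly over tables, $\sup_\lambda|\widehat N(\lambda)-N^*(\lambda)|=O_p(\sqrt n/\theta)$, where*
$$
N^*(\lambda)=\max_y\sum_{i:t_i\in\mathcal G}\big[\mathbb 1\{r_i(1)>y+\lambda\}-\mathbb 1\{r_i(0)>y\}\big].
$$

The quantity $N^*(\lambda)$ is the bound of Makarov (1982). It is the best lower bound on $N(\lambda)$ given the stratum's two marginal outcome distributions.

## 4 Study design

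### 4.1 Optimal allocation and minimax sample size

Suppose $\mathcal G$ has a contrast with unit weights. Among such contrasts, choose $c$ to minimize
$$
\|c\|=\sum_{z}\max\{|c_0(z)|,|c_1(z)|\},
$$
and call the minimum $M^*$. Assign levels independently with probabilities $p(z)=\max_d|c_d(z)|/M^*$. This design gives the largest sampling rate available in Theorem 1, namely $\theta^*=2/M^*$.

For a binary outcome, let $X_i=S_i(2R_i-1)$ for retained participants, and let $X_i$ be a fresh fair sign for the others. The *sign test* refers $\#\{i:X_i=1\}$ to the upper tail of the Binomial$(n,1/2)$ law. It is exact for $H_{\mathcal G}(0)$.

For a population, write $\Delta=E(\tau\mathbb 1\{t\in\mathcal G\})$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $n^*(\delta)$ be the smallest $n$ for which some design and some level-$\alpha$ test have power at least $1-\beta$ under every binary-outcome population with $\Delta\ge\delta$. Let $n_{\rm sign}(\delta)$ be the corresponding size for the design and test above. Write $z_\gamma$ for the standard normal $\gamma$-quantile.

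**Theorem 3 (The cost of exactness).** *Suppose $\mathcal T$ contains the constant types $t\equiv0$ and $t\equiv1$. As $\delta\to0$,*
$$
n_{\rm sign}(\delta)\sim\Big(\frac{z_{1-\alpha}+z_{1-\beta}}{\theta^*\delta}\Big)^2,
\qquad
\limsup\frac{n_{\rm sign}(\delta)}{n^*(\delta)}\le2 .
$$
*If the treatment is binary, the ratio tends to $1$.*

The factor $2$ does not depend on the number of IV levels, treatments or types. For a binary treatment, the proof shows that one may take $c_0=c_1$. The optimal design then retains everyone, and the signs require no extra randomization.

### 4.2 Equivalence with a binary instrument

For binary treatments, optimality extends to every decision problem about the stratum. Regard types as vectors in $\{0,1\}^{\mathcal Z}$, and let $\mathcal V$ be the span of $\mathcal T\setminus\mathcal G$.

**Assumption 2.** The treatment is binary, and the two constant types belong to $\mathcal T\setminus\mathcal G$. There is $g\in\mathcal G$ with $g\notin\mathcal V$ and $\mathcal G\subset g+\mathcal V$.

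The second sentence holds for every testable stratum consisting of one type, and for switchers.

Let $F$ be the joint law of $(r(0),r(1))$ in $\mathcal G$. Restrict it to any class of laws satisfying $F\le\Lambda\nu$, for a fixed probability law $\nu$ and constant $\Lambda$. For a finite outcome set $\mathcal Y$, the choice $\Lambda=|\mathcal Y|^2$ allows all laws. Fix any nonnegative loss that depends on the decision and on $F$.

Let $\mathcal R_n(\pi)$ be the minimax risk, over all designs and decision rules, when $\mathcal G$ has probability $\pi>0$. Let $\mathcal R_n^{\rm bin}(\gamma)$ be the same quantity for compliers with a binary instrument, no defiers, and compliance rate $\gamma$. In both problems the other strata are unrestricted.

**Theorem 4 (Reduction to a binary instrument).** *Under Assumption 2,*
$$
\theta^*=2\min_{v\in\mathcal V}\|g-v\|_\infty .
$$
*There is a constant $C$, depending only on $\mathcal T$ and $\mathcal G$, with the following property. If $\kappa=C\Lambda\theta^*\pi$ satisfies $\kappa+\theta^*\pi\le1$, then for every $n$,*
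$$
\mathcal R_n^{\rm bin}\Big(\frac{\theta^*\pi}{1-\kappa}\Big)\ \le\ \mathcal R_n(\pi)\ \le\ \mathcal R_n^{\rm bin}(\theta^*\pi).
$$
*For switchers, $\theta^*=1/2$ and one may take $C=2$.*

Thus $\theta^*\pi$ acts as the compliance rate of the stratum. When switchers are rare, learning about a switcher share $\pi$ is as hard as an ordinary IV problem with compliance rate $\pi/2$, up to a relative error of order $\pi$ in that rate.

## 5 Revisiting the nested IV design

In this section $\mathcal G$ is the set of switchers in Table 1. Let $A_i=+1$ for the strong IV pair and $A_i=-1$ for the weak pair. Let $T_i=+1$ for encouragement and $T_i=-1$ otherwise. Then $S_i=A_iT_i$.

### 5.1 An exactly optimal test

**Proposition 3 (Finite-sample maximin test).** *Let the outcome be binary and let $0<\delta\le2/9$. For every $n$ and $\alpha$, independent equal allocation with the sign test maximizes the smallest power over $\{\Delta\ge\delta\}$, among all designs and level-$\alpha$ tests. That power equals the power of the one-sided binomial test of $1/2$ against $1/2+\delta/4$.*

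**Remark 3 (The average effect).** For a fixed table, $\Pr(X_i=1)=1/2+\tau_i\mathbb 1\{t_i\in\mathcal G\}/4$. Hoeffding (1956, Theorem 4) shows that a sum of independent Bernoulli variables with mean $n\bar p$ is at least $k$ with probability no greater than for a Binomial$(n,\bar p)$ variable, for integers $k\ge n\bar p+1$. So if the critical value is at least $n/2+1$, the sign test also has level $\alpha$ for the weak hypothesis that the switchers' sample average effect is at most zero.

**Remark 4 (Partly biased randomization).** Suppose participants are assigned independently, encouragement is a fair coin within each IV pair, and the odds of receiving the strong pair lie in $[1/\Gamma,\Gamma]$. This is a participant-level version of the partly biased scheme of Chen, Li, Harhay and Zhang (2025). Assumption 1 holds with uniform $p_i$, so Corollary 1(b) gives a finite-sample sensitivity analysis.

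### 5.2 Which designs preserve exactness?

**Proposition 4 (Characterization of designs).** *Consider a non-adaptive design in which no $S_i$ is constant. The vector $(S_i)$ is independent of $(y_i)$ at every table satisfying $H_{\mathcal G}(\lambda)$ if and only if the $T_i$ are independent fair coins, independent of $(S_i)$.*

The signs may therefore be paired, blocked or rerandomized in any way, but each encouragement must come from a fresh coin. For example, one may pair participants on covariates, randomize each pair to signs $(+,-)$ or $(-,+)$, and then toss a coin for each $T_i$. McNemar's test and Wilcoxon's signed rank test are then exact for switchers.

The pair-of-pairs design does not have this form. Each of its $I$ independent matched sets consists of two pairs. One pair receives each IV version, and one member of each pair is encouraged at random. Under its partly biased scheme, the odds that the first pair receives the strong version lie in $[1/\Gamma,\Gamma]$. Chen, Li, Harhay and Zhang (2025) base inference on the set totals $V_j=\sum_{i\in\text{set }j}S_iy_i$.

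**Proposition 5 (Pair-of-pairs design).** *Suppose $H_{\mathcal G}(\lambda)$ holds.*

*(a) If types AT-NT and NT-AT are absent, then given the encouragements, the $|V_j|$ are fixed. The signs of the nonzero $V_j$ are independent, with odds in $[1/\Gamma,\Gamma]$.*

*(b) If these types are permitted, there are tables with $\lambda=0$ and $\Gamma=1$ at which the sign test and the signed rank test applied to $V_1,\dots,V_I$ reject with probability tending to one.*

*(c) In either case, one participant selected at random from each set gives a sample satisfying Assumption 1 with uniform $p_i$.*

Part (a) covers one-sided noncompliance, and so gives an exact version of the pair-of-pairs analysis for trials in which controls cannot obtain the treatment. Part (b) does not affect the asymptotic validity of the studentized mean, since the $V_j$ still have mean zero.

**Remark 5 (Using all four participants).** When $\Gamma=1$, replace $y_i$ in $V_j$ by $q(y_i)$ for a fixed function $q$ with values in $[0,1]$. The resulting totals are independent, lie in $[-2,2]$, and have mean zero. For fixed $b\in(0,1/2]$, rejecting when $\prod_j(1+bV_j)\ge1/\alpha$ has level $\alpha$ by Markov's inequality. This is a betting test in the sense of Waudby-Smith and Ramdas (2024). It is conservative, but uses all the data.

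## 6 Summary and discussion

Randomization tests are usually obtained by imputing missing outcomes. For a latent stratum it is enough to find a coarsening of the assignment that is independent of the outcomes under the hypothesis. Such a coarsening isolates the stratum precisely when a positively weighted effect in it is identified. The exact methods developed for a binary instrument then become available for that stratum.

The results have limits. The exact tests concern a common effect within the stratum. Propositions 2 and Remark 3 allow heterogeneous effects, but we do not obtain finite-sample intervals for the average effect of an unbounded outcome. The optimality results are minimax and do not use covariates. At a particular table with large always-complier effects, a studentized Wald test can be more powerful, because it removes differences between arm means that the sign-based statistic treats as noise. Finally, we do not know whether the factor $2$ in Theorem 3 can be reduced for treatments with more than two levels.

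## Supplemental Material A: Proofs

### A.1 Proof of Theorem 1 and Corollary 1

First let $\Gamma=1$. Fix a participant of type $t$ and drop the index $i$. Write $c_d^+$ and $c_d^-$ for the positive and negative parts of $c_d$. By (2),
$$
a_d^{\pm}:=\Pr(S=\pm1,\ D=d)=M^{-1}\langle c_d^{\pm},e_d(t)\rangle .
$$
With $\omega=w_t/M\ge0$, equation (1) gives
$$
a_1^+=a_1^-+\omega,\qquad a_0^-=a_0^++\omega .
$$

Define $L$ from $(S,D)$ using independent auxiliary randomness:

- If $S=0$, set $L=\varnothing$.
- If $(S,D)=(-1,1)$ or $(+1,0)$, set $L=D$.
- If $(S,D)=(+1,1)$, set $L=*$ with probability $\omega/a_1^+$, and $L=1$ otherwise.
- If $(S,D)=(-1,0)$, set $L=*$ with probability $\omega/a_0^-$, and $L=0$ otherwise.

Parts (a) and (b) hold by construction. For each $s=\pm1$,
$$
\Pr(L=1,S=s)=a_1^-,\qquad \Pr(L=0,S=s)=a_0^+,\qquad \Pr(L=*,S=s)=\omega .
$$
None of these depends on $s$, which proves (c) and (d) for $\Gamma=1$.

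For $\Gamma>1$, use the same rule for $L$. The conditional law of $(L,S)$ given $Z$ is unchanged. Each probability $\Pr(L=\ell,S=s)$ is therefore multiplied by a weighted average of the values $h(z)$. The ratio of two such averages lies in $[1/\Gamma,\Gamma]$, which proves (c). The label $*$ still requires $\omega>0$. Independence across participants follows from Assumption 1.

For the corollary, suppose $H_{\mathcal G}(\lambda)$ holds. If $L_i=0$, then $y_i=r_i(0)$. If $L_i=1$, then $y_i=r_i(1)-\lambda$. If $L_i=*$, then $t_i\in\mathcal G$ and these two values coincide. The retained set and its adjusted outcomes are thus functions of the labels.

Given the labels, part (a) follows from Theorem 1(c). For part (b), the terms $S_iq_i$ are independent given the labels, and each retained term is stochastically at most $\xi_i|q_i|$. Averaging over the labels completes the proof. $\square$

We will repeatedly use the following consequence of (1) and (2). When $\Gamma=1$, for any function $q$,
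$$
E\{S_iq(R_i)\}=\frac{w_{t_i}}M\{q(r_i(1))-q(r_i(0))\}. \tag{A1}
$$

### A.2 Proof of Proposition 1

Call a vector of counts feasible if $k_z\le np(z)$ for all $z$. Given feasible counts, the construction is invariant under relabeling the participants. The selected set is therefore uniform, and the levels are uniformly arranged on it. For a set $B$ of size $k$ and levels $(z_i)_{i\in B}$, the probability of selecting $B$ with those levels is
$$
\binom nk^{-1}\prod_{i\in B}p(z_i)\ \mathbb 1\{\text{the counts of }(z_i)\text{ are feasible}\}.
$$
Without the indicator, this is the law of independent assignment on a uniformly chosen set. Dropping the indicator proves the level. The power lost is at most the probability of infeasible counts, which is bounded as stated by Hoeffding's inequality and a union bound. $\square$

### A.3 Proof of Theorem 2

**Step 1: Rejection probabilities are multilinear.** Define a participant's *signature* as the finitely supported function
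$$
\chi(z,d,y)=\mathbb 1\{t(z)=d,\ r(d)=y\}.
$$
For any design and test, the rejection probability at a table has the form
$$
\sum_{(z_i,d_i,y_i)_{i\le n}}\Psi\big((z_i,d_i,y_i)_{i\le n}\big)\prod_{i=1}^n\chi_i(z_i,d_i,y_i). \tag{A2}
$$
Here $\Psi$ is the product of the design's conditional assignment probabilities and the test's conditional rejection probability. It does not depend on the table. In particular, observationally equivalent populations give the same rejection probability.

**Step 2: (a) implies (b)–(e).** Use independent uniform assignment. By (1),
$$
E(w_t\tau)=\sum_zE\{c_D(z)R\mid Z=z\},\qquad E(w_t)=\sum_zc_1(z)\Pr(D=1\mid Z=z).
$$
This proves (b).

Let $q$ be strictly increasing with values in $[-1,1]$. By (A1), $E\{Sq(R)\}$ is zero under the null hypothesis and positive when treatment benefits $\mathcal G$. This proves (c).

The test that rejects with probability
$$
\alpha+\min(\alpha,1-\alpha)\,n^{-1}\sum_iS_iq(R_i)
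$$
proves (d).

For (e), apply Corollary 1(a) to $\sum_iS_iq(R_i)$. By Hoeffding's inequality its critical value is at most $\sqrt{2n\log(1/\alpha)}$. Under benefit the statistic grows linearly in $n$, by the law of large numbers.

**Step 3: The dual description of the weights.** Let $\mathcal W\subset\mathbb R^{\mathcal G}$ be the space of weights of balanced contrasts. Put
$$
\mathcal E_d=\{(\langle x,e_d(t)\rangle)_{t\in\mathcal T}:x\in\mathbb R^{\mathcal Z}\}.
$$
Then $w\in\mathcal W$ exactly when its extension by zero lies in $\mathcal E_0\cap\mathcal E_1$. Hence $\mathcal W^\perp$ consists of the restrictions to $\mathcal G$ of vectors in $\mathcal E_0^\perp+\mathcal E_1^\perp$. That is, every $a\in\mathcal W^\perp$ can be written as $a_t=u_t-v_t$ for $t\in\mathcal G$, where $u,v\in\mathbb R^{\mathcal T}$ satisfy
$$
\sum_tu_te_1(t)=0,\qquad\sum_tv_te_0(t)=0. \tag{A3}
$$

Given such $u$ and $v$, construct two populations. In both, $t$ is uniform on $\mathcal T$ and $U$ is an independent uniform variable on $[0,1]$. Under $P_0$, all potential outcomes equal $\mathbb 1\{U\le1/2\}$. Under $P_1$, change two of them to
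$$
r(1)=\mathbb 1\{U\le\tfrac12+\varepsilon u_t\},\qquad r(0)=\mathbb 1\{U\le\tfrac12+\varepsilon v_t\},
$$
with $\varepsilon>0$ small. By (A3), $P_0$ and $P_1$ are observationally equivalent. Under $P_1$, $E(\tau\mid t)=\varepsilon a_t$ for $t\in\mathcal G$.

**Step 4: If (a) fails, so do (b)–(e).** Stiemke's (1915) theorem states that a subspace contains no strictly positive vector if and only if its orthogonal complement contains a nonzero nonnegative vector. Choose such an $a\in\mathcal W^\perp$ in Step 3. Then treatment benefits $\mathcal G$ under $P_1$, while $P_0$ satisfies $H_{\mathcal G}(0)$. This refutes (b) and (c).

By Step 1, every level-$\alpha$ test has power at most $\alpha$ under $P_1$, which refutes (e). A table drawn from $P_1$ is either a null table or, with positive probability, a table with benefit. A test as in (d) would thus have power above $\alpha$ under $P_1$. This refutes (d).

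**Step 5: Unit weights.** If the all-ones vector lies in $\mathcal W$, Step 2 identifies $E(\tau\mid t\in\mathcal G)$. Otherwise some $a\in\mathcal W^\perp$ has $\sum_ta_t\ne0$. The two populations of Step 3 then have different average effects.

**Step 6: The case $\mathcal W=\{0\}$.** Consider a participant of type $t\in\mathcal G$ with $r(0)=y_0$ and $r(1)=y_1$. Since $\mathcal W^\perp=\mathbb R^{\mathcal G}$, we may choose $u,v$ satisfying (A3) with $u_s-v_s=\mathbb 1\{s=t\}$ for $s\in\mathcal G$.

Let $J_d(s)$ be the change in the signature of a type-$s$ participant when $r(d)$ moves from $y_0$ to $y_1$. By (A3), $\sum_s\{u_sJ_1(s)+v_sJ_0(s)\}=0$. Therefore
$$
J_1(t)=-\sum_{s\notin\mathcal G}\{u_sJ_1(s)+v_sJ_0(s)\}-\sum_{s\in\mathcal G}v_s\{J_0(s)+J_1(s)\}.
$$
For $s\notin\mathcal G$, each of $J_0(s)$ and $J_1(s)$ is a difference of two signatures allowed by the null hypothesis. For $s\in\mathcal G$, so is $J_0(s)+J_1(s)$.

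Our participant's signature is a null signature plus $J_1(t)$. It is thus an affine combination of null signatures. Substituting such a combination for every participant in (A2) expresses the rejection probability at any table as an affine combination of rejection probabilities at null tables. For an exact test these all equal $\alpha$. $\square$

### A.4 Proof of Proposition 2

For retained participants, put $y_i^0=r_i(1)-\lambda$ if $L_i=1$, and $y_i^0=r_i(0)$ if $L_i\in\{0,*\}$. By Theorem 1(b), $R_i-\lambda D_i=y_i^0$ unless $L_i=*$ and $S_i=1$. In that case it equals $y_i^0+\tau_i-\lambda$. Consequently, for all $\lambda$,
$$
K(\lambda)\le W_1+W_0+B(\lambda),\qquad B(\lambda)=\#\{i:L_i=*,\ S_i=1,\ \tau_i>\lambda\},
$$
where
$$
W_1=\max_y\sum_{L_i=1}S_i\mathbb 1\{r_i(1)>y\},\qquad W_0=\max_y\sum_{L_i\in\{0,*\}}S_i\mathbb 1\{r_i(0)>y\}.
$$

Condition on the labels and order each group by decreasing outcome. Then $W_1$ and $W_0$ are bounded by the maxima of two independent simple random walks with $m$ steps in total. By the reflection principle, each maximum is stochastically at most the absolute value of its walk's endpoint.

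The sum of these two absolute values is the largest of four variables, each distributed as an $m$-step walk. Hence $\Pr(W_0+W_1>x\mid L)\le4e^{-x^2/(2m)}$ for $m\ge1$. This equals $\alpha/2$ at $x=\sqrt{2m\log(8/\alpha)}$. If $m=0$, both maxima vanish.

Next, order the members of $\mathcal G$ by decreasing $\tau_i$. Then $B(\lambda)$ is the sum of the first $N(\lambda)$ terms of a sequence of independent Bernoulli$(\theta/2)$ variables. By Hoeffding's maximal inequality, with probability at least $1-\alpha/2$,
$$
B(\lambda)\le\tfrac\theta2N(\lambda)+\sqrt{\tfrac n2\log(2/\alpha)}\quad\text{for all }\lambda .
$$
A union bound proves the coverage statement.

For the rate, write the sum in $K(\lambda)$ as
$$
\sum_iS_i\mathbb 1\{D_i=1\}\mathbb 1\{r_i(1)>y+\lambda\}+\sum_iS_i\mathbb 1\{D_i=0\}\mathbb 1\{r_i(0)>y\}.
$$
The variables $S_i\mathbb 1\{D_i=d\}$ are bounded and independent over $i$. Their means are $(2d-1)(\theta/2)\mathbb 1\{t_i\in\mathcal G\}$. Each of the two sums is a partial sum in a fixed order. By Kolmogorov's inequality, each is within $O_p(\sqrt n)$ of its mean, uniformly in the threshold. Thus $\sup_\lambda|K(\lambda)-\theta N^*(\lambda)/2|=O_p(\sqrt n)$. $\square$

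### A.5 Proof of Theorem 3

**Step 1: The sign test.** By (A1), $E(X_i)=\theta^*\tau_i\mathbb 1\{t_i\in\mathcal G\}$ at a fixed table. Under a population, the count of positive $X_i$ is Binomial$\{n,(1+\theta^*\Delta)/2\}$. The power increases with $\Delta$, and the central limit theorem gives the formula for $n_{\rm sign}$.

**Step 2: A least favorable pair.** The norm dual to $\|\cdot\|$ is $\max_z\{|\sigma_0(z)|+|\sigma_1(z)|\}$. By linear programming duality, there are $u,v\in\mathbb R^{\mathcal T}$ such that $\sigma_1=\sum_tu_te_1(t)$ and $\sigma_0=\sum_tv_te_0(t)$ satisfy
$$
|\sigma_0(z)|+|\sigma_1(z)|\le1\ \text{ for all }z,\qquad\sum_{t\in\mathcal G}(u_t-v_t)=M^*. \tag{A4}
$$

Put $\eta=\delta/M^*$. Give type $t$ probability $2\eta(|u_t|+|v_t|)$, and add $\rho$ to each of the types $t\equiv0$ and $t\equiv1$. Choose $\rho$ to make the total one, so that $\rho\to1/2$ as $\delta\to0$.

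Under $P_0$, all of a participant's potential outcomes equal one fair coin. Under $P_1$, raise the joint probability of type $t$ and $r(1)=1$ by $\eta u_t$. Likewise raise that of type $t$ and $r(0)=1$ by $\eta v_t$. The type probabilities make these changes feasible, and $\Delta=\delta$ under $P_1$.

Write $P_z(d)=\Pr(D=d\mid Z=z)$, which is common to both populations, and set $\sigma_d=0$ for $d\notin\{0,1\}$. Then $P_z(0),P_z(1)\ge\rho$, and for $s=\pm1$,
$$
P_1(D=d,\ 2R-1=s\mid Z=z)=\tfrac12P_z(d)+s\eta\,\sigma_d(z). \tag{A5}
$$
Under $P_0$ the last term is absent.

**Step 3: Simulating every design from one experiment.** Let $b\in(0,1]$ satisfy $b|\sigma_d(z)|\le\rho$ for all $d$ and $z$. Let $Y\in\{-1,0,1\}$ take the values $\pm1$ with probabilities $b/2$ under $P_0$, and $b/2\pm\eta$ under $P_1$.

An observation at any requested level $z$ can be generated from $Y$ as follows. If $Y\ne0$, then for $d=0,1$, with probability $|\sigma_d(z)|$, output $D=d$ and $2R-1=Y\operatorname{sign}\sigma_d(z)$. In all remaining cases, output a fair $R$ and draw $D$ with probabilities proportional to $P_z(d)-b|\sigma_d(z)|$. This reproduces (A5) under $P_1$ and its counterpart under $P_0$.

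Every design and level-$\alpha$ test thus yields a level-$\alpha$ test based on $n$ independent copies of $Y$. Suppose $n\delta^2$ converges to a positive limit. By the Neyman–Pearson lemma and the central limit theorem, the power of any such test is at most
$$
\Phi\big(2\eta\sqrt{n/b}-z_{1-\alpha}\big)+o(1).
$$
The optimal power is nondecreasing in $n$ and $2\eta=\theta^*\delta$. Hence
$$
n^*(\delta)\ge\{b-o(1)\}\Big(\frac{z_{1-\alpha}+z_{1-\beta}}{\theta^*\delta}\Big)^2 .
$$
By (A4) we may take $b=\rho\to1/2$, which gives the factor $2$.

**Step 4: Binary treatments.** Here $e_1(t)=t$ and $e_0(t)=\mathbf 1-t$. The always-taker has $e_0(t)=0$, so (1) forces $\langle c_1,\mathbf 1\rangle=0$. Therefore $(c_1,c_1)$ is feasible whenever $(c_0,c_1)$ is, and its norm is no larger. It follows that
$$
M^*=\min\big\{\|x\|_1:\langle x,t\rangle=\mathbb 1\{t\in\mathcal G\}\text{ for all }t\in\mathcal T\big\}. \tag{A6}
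$$
Duality gives $\mu\in\mathbb R^{\mathcal T}$ with $\|\sum_t\mu_tt\|_\infty\le1$ and $\sum_{t\in\mathcal G}\mu_t=M^*$. The coefficient of the never-taker is free, so we may arrange $\sum_t\mu_t=0$.

Take $u=\mu/2$ and $v=-\mu/2$. Then (A4) holds with $\sigma_0=\sigma_1$ and $|\sigma_d|\le1/2$. Step 3 applies with $b=2\rho\to1$. $\square$

### A.6 Proof of Theorem 4

Under Assumption 2, the constraints in (A6) say that $x\perp\mathcal V$ and $\langle x,g\rangle=1$. Duality of the $\ell_1$ and $\ell_\infty$ norms gives $1/M^*=\min_{v\in\mathcal V}\|g-v\|_\infty$, which is the stated formula. Write $\theta=\theta^*$.

**Upper bound.** Rescale the minimizer in (A6) so that $\|x\|_1=2$. Since $\langle x,\mathbf 1\rangle=0$, its positive and negative parts $x^\pm$ are probability vectors. They satisfy
$$
\langle x^+,t\rangle-\langle x^-,t\rangle=\theta\,\mathbb 1\{t\in\mathcal G\}.
$$
Take any procedure for a binary instrument. Whenever it requests arm $\pm$, draw $Z$ from $x^\pm$ and report $(D,R)$.

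Given a population $P$, form a binary-instrument population by relabeling each type-$t$ participant at random, keeping their outcomes. The participant becomes an always-taker with probability $\langle x^-,t\rangle$, a complier with probability $\theta\mathbb 1\{t\in\mathcal G\}$, and a never-taker otherwise. This population has compliance rate $\theta\pi$ and complier outcome law $F$. It generates the same law of the reported data. Hence $\mathcal R_n(\pi)\le\mathcal R_n^{\rm bin}(\theta\pi)$.

**Lower bound.** Choose $v\in\mathcal V$ with $\|g-v\|_\infty=\theta/2$, and put
$$
f=\tfrac12\mathbf 1+(g-v)/\theta\in[0,1]^{\mathcal Z}.
$$
Write $f=\sum_t\mu_tt$ with $\mu_g=1/\theta$ and $\mu_t=0$ for the other types in $\mathcal G$. Adjust the never-taker's coefficient so that $\sum_t\mu_t=1$. Then also $\mathbf 1-f=\sum_t\mu_t(\mathbf 1-t)$. Let $C=\sum_t\mu_t^-$, where $\mu_t^-=\max(-\mu_t,0)$.

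Let $Q$ be a binary-instrument population with compliance rate $\theta\pi/(1-\kappa)$ and complier outcome law $F$. Let $Q^{\rm nc}$ be its restriction to always-takers and never-takers, viewed as the two constant types of $\mathcal T$. With $\delta_t$ the point mass at type $t$, define
$$
P=(1-\kappa)Q^{\rm nc}+\theta\pi\sum_t\mu_t\,\delta_t\otimes F+\theta\pi\Lambda\sum_t\mu_t^-\,\delta_t\otimes\nu .
$$
This measure is nonnegative because $F\le\Lambda\nu$. Its mass is $(1-\kappa-\theta\pi)+\theta\pi+\kappa=1$. It gives $\mathcal G$ probability $\pi$, with outcome law $F$.

Let $Q_\pm$ be the laws of $(D,R)$ in the two arms under $Q$. By the expansions of $f$ and $\mathbf 1-f$, the law of $(D,R)$ at level $z$ under $P$ is
$$
(1-\kappa)\big[f(z)Q_++\{1-f(z)\}Q_-\big]+\kappa B_z .
$$
Here $B_z$ is the law generated by the last term of $P$, and it does not depend on $Q$. An observation from $P$ at any level can thus be simulated from one observation on $Q$ in a randomly chosen arm. Every procedure for $\mathcal G$ therefore gives a binary-instrument procedure whose risk at $Q$ equals the original risk at $P$. This proves the lower bound.

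For switchers, the contrast with unit weights is unique, so $M^*=4$ and $\theta=1/2$. In the order of Table 1, we may take
$$
f=(1,0,0,1)=2\,(\text{SW-N})-(\text{ACO})+(\text{AT-NT})-(\text{ANT}).
$$
The coefficients sum to one, and $C=2$. $\square$

### A.7 Proof of Proposition 3

By Step 1 of Section A.5, the sign test has the stated smallest power. For the upper bound, put $\varepsilon=\delta/2\le1/9$. Give probability $1/4$ to each of four types. Under $P_0$, let $r(0)=r(1)$ be a fair coin. Under $P_1$, use the following conditional means, all of which are feasible because $9\varepsilon\le1$.

| | SW-N | ACO | AT-NT | NT-AT |
|---|---|---|---|---|
| $E\{2r(1)-1\mid t\}$ | $7\varepsilon$ | $-3\varepsilon$ | $\varepsilon$ | $-\varepsilon$ |
| $E\{2r(0)-1\mid t\}$ | $-9\varepsilon$ | $5\varepsilon$ | $\varepsilon$ | $7\varepsilon$ |

Then $\Delta=\tfrac14\cdot8\varepsilon=\delta$. At each level $z$ and for each $d$, average the appropriate row over the types that take treatment $d$ in Table 1. The result is $+\varepsilon$ at levels $1_b$ and $0_a$, and $-\varepsilon$ at levels $0_b$ and $1_a$, for both values of $d$.

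The law of $D$ at each level is the same under $P_0$ and $P_1$. For any design, the likelihood ratio is therefore $\prod_i(1+\varepsilon X_i)$, with $X_i=S_i(2R_i-1)$. Given the past and $Z_i$, the variable $X_i$ equals one with probability $1/2$ under $P_0$ and $1/2+\delta/4$ under $P_1$. The $X_i$ are thus independent with these probabilities, whatever the design. The Neyman–Pearson lemma completes the proof. $\square$

### A.8 Proof of Proposition 4

Under $H_{\mathcal G}(\lambda)$, the adjusted outcome of a switcher, an AAT or an ANT is constant. That of an ACO depends only on $T_i$. That of an AT-NT or NT-AT depends only on $A_i=S_iT_i$.

Suppose the $T_i$ are independent fair coins, independent of $S=(S_i)$. Choose one of $T_i$ and $S_iT_i$ for each $i$. Given $S$, the chosen variables are again independent fair coins. Hence $(y_i)$ is independent of $S$.

Conversely, suppose independence holds at every null table. Make every participant an ACO with $\tau_i\ne\lambda$. Then $(y_i)$ determines $T=(T_i)$, so $T$ is independent of $S$.

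Now change participant $j$ to an AT-NT with $\tau_j\ne\lambda$. The vector obtained from $T$ by multiplying coordinate $j$ by $S_j$ must also be independent of $S$. Since $S_j$ takes both values, the law of $T$ is invariant under reversing coordinate $j$. This holds for every $j$, so $T$ is uniform on $\{-1,1\}^n$. $\square$

### A.9 Proof of Proposition 5

(a) Without types AT-NT and NT-AT, every $y_i$ depends only on $T_i$. Given the encouragements, exchanging the IV versions of the two pairs leaves each $y_i$ unchanged and reverses each $S_i$. It therefore reverses $V_j$. The version assignments are independent across sets and independent of the encouragements, with odds in $[1/\Gamma,\Gamma]$.

(b) In each set, let the second pair consist of switchers whose outcomes are all zero. Let the first pair contain an ACO with $(r(0),r(1))=(0,2)$ and an AT-NT with $(r(0),r(1))=(1,3)$.

If the first pair receives the strong version, then $V_j=2-1$ when the ACO is encouraged, and $V_j=1-0$ otherwise. If it receives the weak version, then $V_j=3-2$ when the ACO is encouraged, and $V_j=0-3$ otherwise.

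The $V_j$ are thus independent, equal to $1$ with probability $3/4$ and to $-3$ with probability $1/4$. The proportion of positive signs tends to $3/4$, against a null value of $1/2$. The sum of the positive ranks divided by $I^2$ tends to $9/32$, against a null value of $1/4$. Both tests reject with probability tending to one.

(c) Condition on the selection, which is independent of the assignments. The selected participants lie in different sets, so their assignments are independent. Each receives the strong version with odds in $[1/\Gamma,\Gamma]$ and is encouraged by an independent fair coin. This is Assumption 1 with uniform $p_i$. $\square$
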